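\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\EB{{\mathbb E}}
\def\PB{{\mathbb P}}
\def\RB{{\mathbb R}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Proximal SCOPE under a linear shift:\\ A common minimizer gives a simpler convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Proximal SCOPE~(pSCOPE) is a distributed method for sparse learning. Zhao, Zhang, Li and Li showed that it converges linearly on a good data partition, at a rate that improves with the quality of the partition. In this paper, we give a simpler proof of their theorem, with the same constants. We move a linear function from the local loss to the regularizer so that the two have a common minimizer. The iterates do not change, but the gradient step and the proximal step can now be bounded separately, each by expanding one square. No gradient mapping, auxiliary iterate or nonexpansiveness argument is needed. We also derive their quadratic bound on the local-global gap by completing a square, with an explicit constant and for every convex regularizer.
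\end{abstract}

\section{Introduction}

Regularized empirical risk minimization fits a parameter $\bw$ to $n$ training instances by solving
\begin{align}\label{eq:obj}
\min_{\bw\in\RB^d}~P(\bw)=F(\bw)+R(\bw),\qquad F(\bw)=\frac1n\sum_{i=1}^n f_i(\bw).
\end{align}
The losses $f_i$ are smooth, while the regularizer $R$ may be nonsmooth, as with $R(\bw)=\lambda\|\bw\|_1$ in sparse learning. Proximal stochastic methods take an estimate $\bv$ of the gradient at the current point $\bu$ and, with learning rate $\eta$, move to
\begin{align}\label{eq:step}
\bu^+=\prox_{R,\eta}(\bu-\eta\bv),\qquad
\prox_{R,\eta}(\by)=\argmin_{\bb}\Big(R(\bb)+\frac1{2\eta}\|\bb-\by\|^2\Big).
\end{align}

Zhao, Zhang, Li and Li~\cite{pscope} introduced proximal SCOPE~(pSCOPE) as an extension of SCOPE~\cite{scope}. Each worker repeats~(\ref{eq:step}) on its own data with the variance reduced gradient of~\cite{svrg}, and a master averages the results. Their main theorem~\cite[Theorem~2]{pscope} bounds the convergence rate in terms of the \emph{local-global gap}, a difference of objective values that measures the quality of the data partition. The difficulty is that a worker moves towards the minimizer of a local objective, whereas the theorem concerns its distance to the global minimizer $\bw^*$.

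One branch of existing analysis treats~(\ref{eq:step}) as a single step and bounds the objective at $\bu^+$. The proof in~\cite{pscope}, which is the only proof of the theorem that we know of, belongs to this branch and follows Xiao and Zhang~\cite{xz}. It first establishes an inequality for the stochastic gradient mapping $(\bu-\bu^+)/\eta$. This leaves an inner product between the gradient noise and $\bu^+$, which are correlated. That term is then controlled by a noise-free auxiliary iterate, the Cauchy--Schwarz inequality and the nonexpansiveness of the proximal mapping, at a cost of $2\eta^2$ times the variance. Using Young's inequality instead, as in~\cite{lan}, costs $\eta^2/(1-L\eta)$ times the variance for an $L$-smooth loss. The recent exact last-iterate bounds of Condat and Richt\'arik~\cite{cr} also treat the noisy step as a whole, and concern objective values.

Another branch compares $\bu^+$ with a fixed point of the noise-free update, as in~\cite{ghr}. Such proofs are short, but in general $\bw^*$ is not a fixed point for any worker. Later results on distributed methods control this discrepancy by assuming that the local gradients~\cite{cen} or Hessians~\cite{cease} are similar, which is a different hypothesis from a bound on the local-global gap.

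In this paper, we avoid the correlated term by a \emph{linear shift}. Subtracting a linear function from the loss and adding it to the regularizer does not change~(\ref{eq:step}). With the right choice, both parts become nonnegative and vanish at the local minimizer. The proximal step is then bounded deterministically, and what remains is a step of plain stochastic gradient descent. The contributions are the following:
\begin{itemize}
\item We prove the convergence theorem of pSCOPE~(Theorem~\ref{thm:main}) from the definitions, without using any result of~\cite{pscope} or~\cite{xz}.
\item The variance enters with coefficient exactly $\eta^2$. This yields the constants stated in~\cite{pscope}, which the estimates displayed there miss by a factor of two~(Remark~\ref{rem:two}).
\item We prove the quadratic bound on the local-global gap~(Theorem~\ref{thm:gap}) in a few lines. One argument replaces the separate treatments of $L_1$ and smooth regularization in~\cite{pscope}.
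\end{itemize}

Subtracting a tangent is a classical device~\cite[proof of Theorem~2.1.5]{nesterov}. In particular, Xiao and Zhang~\cite[Lemma~1]{xz} use the same splitting of the objective gap to bound the variance, and the analysis in~\cite{ghr} centers the stochastic gradient in the same way. Our observation is that applying the shift to the iteration itself separates its two steps for \emph{every} comparison point.

\section{Preliminary}

We write $\|\cdot\|$ for the Euclidean norm and $\bw^*$ for the minimizer of~(\ref{eq:obj}). The regularizer $R:\RB^d\to\RB\cup\{+\infty\}$ is any proper closed convex function. Each $f_i$ is differentiable and may be nonconvex.

\begin{definition}\label{def:smooth}
Let $\phi$ be differentiable and $\mu,L>0$. Consider the inequalities
\begin{align*}
\frac{\mu}{2}\|\bb-\ba\|^2\le \phi(\bb)-\phi(\ba)-\nabla\phi(\ba)^T(\bb-\ba)\le\frac L2\|\bb-\ba\|^2,\qquad\forall\ba,\bb.
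\end{align*}
The function $\phi$ is \emph{$\mu$-strongly convex} if the left one holds, and \emph{$L$-smooth} if the right one holds.
\end{definition}

We will use the first-order optimality condition. If $\psi$ is differentiable, $R$ is proper and convex, and $\bx$ minimizes $\psi+R$, then
\begin{align}\label{eq:opt}
R(\bb)-R(\bx)+\nabla\psi(\bx)^T(\bb-\bx)\ge0,\qquad\forall\bb.
\end{align}
Indeed, minimality and convexity give $\psi(\bx+s(\bb-\bx))-\psi(\bx)+s(R(\bb)-R(\bx))\ge0$ for $s\in(0,1]$. Divide by $s$ and let $s\to0$.

\section{Proximal SCOPE}

There are $p$ workers and one master. Worker $k$ holds the instances indexed by $D_k$, and its \emph{local loss function} is $F_k=\frac1{|D_k|}\sum_{i\in D_k}f_i$. Algorithm~\ref{alg} recalls the method of~\cite{pscope}.

\begin{algorithm}[ht]
\caption{Proximal SCOPE~\cite{pscope}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE starting point $\bw_0$, learning rate $\eta$, number of inner iterations $M$
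\FOR{$t=0,1,2,\ldots$}
\STATE The master assembles $\bz=\nabla F(\bw_t)$ from the workers and broadcasts it;
\FOR{each worker $k$ in parallel, starting from $\bu_{k,0}=\bw_t$,}
\FOR{$m=0,\ldots,M-1$}
\STATE Draw $i$ uniformly from $D_k$, independently of the past;
\STATE $\bv_{k,m}=\nabla f_i(\bu_{k,m})-\nabla f_i(\bw_t)+\bz$;
\STATE $\bu_{k,m+1}=\prox_{R,\eta}(\bu_{k,m}-\eta\bv_{k,m})$;
\ENDFOR
\ENDFOR
\STATE The master broadcasts $\bw_{t+1}=\frac1p\sum_{k=1}^p\bu_{k,M}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Effect of Data Partition}

This section recalls from~\cite{pscope} how the quality of a partition is measured, and bounds that measure. The proofs for this section and the next are in the appendix.

\subsection{Partition}

\begin{definition}
A list $\pi=[\phi_1,\ldots,\phi_p]$ is a \emph{partition} w.r.t.\ $P$ if $F=\frac1p\sum_{k=1}^p\phi_k$ and every $\phi_k$ is $\mu_k$-strongly convex and $L_k$-smooth for some $\mu_k,L_k>0$.
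\end{definition}

A partition and a point $\ba$ determine the \emph{local objective functions}
\begin{align*}
P_k(\bw;\ba)=\phi_k(\bw)+G_k(\ba)^T\bw+R(\bw),\qquad G_k(\ba)=\nabla F(\ba)-\nabla\phi_k(\ba).
\end{align*}
The vectors $G_k(\ba)$ sum to zero, so the functions $P_k(\cdot;\ba)$ average to $P$.

\subsection{Good Partition}

\begin{definition}\label{def:good}
The \emph{local-global gap} of a partition $\pi$ is
\begin{align*}
l_\pi(\ba)=P(\bw^*)-\frac1p\sum_{k=1}^p\min_{\bw}P_k(\bw;\ba).
\end{align*}
For $\epsilon,\xi\ge0$, the partition is \emph{$(\epsilon,\xi)$-good} if $l_\pi(\ba)\le\xi\|\ba-\bw^*\|^2$ whenever $\|\ba-\bw^*\|^2\ge\epsilon$.
\end{definition}

Since the local objectives average to $P$, the gap is the mean suboptimality of $\bw^*$ in the local problems:
\begin{align}\label{eq:gap}
l_\pi(\ba)=\frac1p\sum_{k=1}^p\delta_k(\ba),\qquad \delta_k(\ba)=P_k(\bw^*;\ba)-\min_{\bw}P_k(\bw;\ba)\ge0.
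\end{align}

\begin{theorem}\label{thm:gap}
Let $\pi$ be a partition w.r.t.\ $P$, and put $\bar L=\frac1p\sum_{k}L_k$. For all $\ba$,
\begin{align*}
l_\pi(\ba)\le\frac1p\sum_{k=1}^p\frac{\|G_k(\ba)-G_k(\bw^*)\|^2}{2\mu_k}\le\gamma\|\ba-\bw^*\|^2,
\qquad\text{where }\gamma=\frac1p\sum_{k=1}^p\frac{(L_k+\bar L)^2}{2\mu_k}.
\end{align*}
\end{theorem}

Thus every partition is $(0,\gamma)$-good. For $R=\|\cdot\|_1$, the existence of such a $\gamma$ is~\cite[Theorem~1]{pscope}. It is proved there through a case analysis of scalar quadratics, upper and lower quadratic models, and a Lipschitz property of soft thresholding. We use only the standard bound on the suboptimality of a strongly convex function by the norm of a subgradient. The underlying fact that $\bw^*$ minimizes every $P_k(\cdot;\bw^*)$ is well known~\cite{cease,pscope}.

\section{Convergence of Proximal SCOPE}

The linear shift gives the following bound for one step. The comparison point $\bw$ need not be the minimizer.

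\begin{lemma}\label{lem:step}
Let $\phi$ be $\mu$-strongly convex and $L$-smooth, $Q=\phi+R$, and $0<\eta\le1/L$. Fix $\bu$, and let $\bv$ be a random vector with mean $\nabla\phi(\bu)$ and finite variance $\sigma^2=\EB\|\bv-\nabla\phi(\bu)\|^2$. Then $\bu^+=\prox_{R,\eta}(\bu-\eta\bv)$ satisfies, for every $\bw$ with $R(\bw)<\infty$,
\begin{align*}
\EB\|\bu^+-\bw\|^2\le(1-\mu\eta)\|\bu-\bw\|^2+2\eta\big(Q(\bw)-\min Q\big)+\eta^2\sigma^2.
\end{align*}
\end{lemma}

With $Q=P_k(\cdot;\bw_t)$ and $\bw=\bw^*$, the middle term averages over the workers to $2\eta\,l_\pi(\bw_t)$. Summing a geometric series, as in~\cite{scope,pscope}, then gives the main theorem of~\cite{pscope}. Theorem~\ref{thm:gap} is not needed for this.

\begin{theorem}\label{thm:main}
Let $\pi=[F_1,\ldots,F_p]$ be an $(\epsilon,\xi)$-good partition w.r.t.\ $P$, with $\mu_k=\mu$, $L_k=L$ and
\begin{align}\label{eq:lip}
\frac1{|D_k|}\sum_{i\in D_k}\|\nabla f_i(\ba)-\nabla f_i(\bb)\|^2\le L^2\|\ba-\bb\|^2,\qquad\forall\ba,\bb,k.
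\end{align}
Let $0<\eta<\mu/(2L^2)$. If $\|\bw_t-\bw^*\|^2\ge\epsilon$, then, conditionally on $\bw_t$,
\begin{align*}
\EB\|\bw_{t+1}-\bw^*\|^2\le\Big[(1-\mu\eta+2L^2\eta^2)^M+\frac{2L^2\eta+2\xi}{\mu-2L^2\eta}\Big]\|\bw_t-\bw^*\|^2.
\end{align*}
\end{theorem}

\begin{remark}\label{rem:hyp}
Condition~(\ref{eq:lip}) holds when every $\nabla f_i$ is $L$-Lipschitz. This condition and the range of $\eta$ are implicit in~\cite{pscope}, whose proof uses them to bound the variance and to sum the geometric series. The statement is false if either is omitted~(Appendix~\ref{app:hyp}).
\end{remark}

\begin{remark}\label{rem:two}
The proof in~\cite[Appendix~B.1]{pscope} bounds the noise term by $2\eta^2\sigma^2$, and $\sigma^2$ by the right side of~(\ref{eq:var}) below. Together these give $4L^2\eta^2$ where the recursion written there has $2L^2\eta^2$. Lemma~\ref{lem:step} shows that the stated constants are nevertheless correct. Its coefficient $\eta^2$ cannot be lowered, since equality holds when $R=0$ and $\bu=\bw$ minimizes $\phi$.
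\end{remark}

The two corollaries of~\cite{pscope} follow with their original parameters. Write $\kappa=L/\mu$.

\begin{corollary}\label{cor:good}
In Theorem~\ref{thm:main}, let $\epsilon>0$, $\xi=\mu/8$, $\eta=\mu/(12L^2)$ and $M=\lceil20\kappa^2\rceil$. Then the factor in brackets is at most $3/4$. If $|D_k|=n/p$ for all $k$, each worker evaluates $O((n/p+\kappa^2)\log(1/\epsilon))$ gradients in expectation before an iterate with $\|\bw_t-\bw^*\|^2<\epsilon$ is reached.
\end{corollary}

\begin{corollary}\label{cor:svrg}
Let $p=1$, let $F$ be $\mu$-strongly convex and $L$-smooth, and assume~(\ref{eq:lip}). With $\eta=\mu/(6L^2)$ and $M=\lceil13\kappa^2\rceil$, we have $\EB\|\bw_{t+1}-\bw^*\|^2\le\frac34\|\bw_t-\bw^*\|^2$ for every $\bw_t$. Hence $O((n+\kappa^2)\log(1/\epsilon))$ gradient evaluations give $\EB\|\bw_t-\bw^*\|^2\le\epsilon$.
\end{corollary}

\section{Conclusion}

After a linear shift, the local loss and the regularizer of a pSCOPE worker are nonnegative and share a minimizer. The gradient step and the proximal step can then be bounded one at a time, and their costs add up to the worker's share of the local-global gap. This gives a short proof that a better data partition implies a faster guaranteed rate, with the constants stated in~\cite{pscope}.

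\appendix

\section{Effect of Data Partition}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
Put $\be_k=G_k(\ba)-G_k(\bw^*)=\nabla\phi_k(\bw^*)+G_k(\ba)-\nabla F(\bw^*)$. By~(\ref{eq:opt}), we have $R(\bw)-R(\bw^*)\ge-\nabla F(\bw^*)^T(\bw-\bw^*)$. Together with the strong convexity of $\phi_k$, this gives, for every $\bw$,
\begin{align*}
P_k(\bw;\ba)-P_k(\bw^*;\ba)\ge\be_k^T(\bw-\bw^*)+\frac{\mu_k}2\|\bw-\bw^*\|^2\ge-\frac{\|\be_k\|^2}{2\mu_k}.
\end{align*}
So $\delta_k(\ba)\le\|\be_k\|^2/(2\mu_k)$, and~(\ref{eq:gap}) gives the first inequality. A convex $L_k$-smooth function has an $L_k$-Lipschitz gradient~\cite[Theorem~2.1.5]{nesterov}. Hence $G_k$ is $(L_k+\bar L)$-Lipschitz, which gives the second.
\end{proof}

\section{Convergence of pSCOPE}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
\emph{The shift.} Let $\bx$ minimize $Q$, put $\bg=\nabla\phi(\bx)$, and define
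\begin{align*}
h(\bb)=\phi(\bb)-\phi(\bx)-\bg^T(\bb-\bx),\qquad r(\bb)=R(\bb)-R(\bx)+\bg^T(\bb-\bx).
\end{align*}
Then $h\ge0$ by convexity, $r\ge0$ by~(\ref{eq:opt}), and $h+r=Q-\min Q$. Let $\by=\bu-\eta(\bv-\bg)$. As functions of $\bb$, the expressions $R(\bb)+\frac1{2\eta}\|\bb-\bu+\eta\bv\|^2$ and $r(\bb)+\frac1{2\eta}\|\bb-\by\|^2$ differ by a constant. Hence $\bu^+=\prox_{r,\eta}(\by)$.

\emph{The proximal step.} Condition~(\ref{eq:opt}) for this minimization reads $(\by-\bu^+)^T(\bu^+-\bw)\ge\eta(r(\bu^+)-r(\bw))$. Since $r(\bu^+)\ge0$,
\begin{align}
\|\bu^+-\bw\|^2&=\|\by-\bw\|^2-2(\by-\bu^+)^T(\bu^+-\bw)-\|\by-\bu^+\|^2\nonumber\\
&\le\|\by-\bw\|^2+2\eta\,r(\bw).\label{eq:prox}
\end{align}

\emph{The gradient step.} Like $\phi$, the function $h$ is $\mu$-strongly convex and $L$-smooth. As $\eta\le1/L$, we have $0\le h(\bu-\eta\nabla h(\bu))\le h(\bu)-\frac\eta2\|\nabla h(\bu)\|^2$. The vector $\by$ has mean $\bu-\eta\nabla h(\bu)$ and variance $\eta^2\sigma^2$, so
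\begin{align}
\EB\|\by-\bw\|^2&=\|\bu-\bw\|^2+2\eta\nabla h(\bu)^T(\bw-\bu)+\eta^2\|\nabla h(\bu)\|^2+\eta^2\sigma^2\nonumber\\
&\le\|\bu-\bw\|^2+2\eta\big(h(\bu)+\nabla h(\bu)^T(\bw-\bu)\big)+\eta^2\sigma^2\nonumber\\
&\le(1-\mu\eta)\|\bu-\bw\|^2+2\eta\,h(\bw)+\eta^2\sigma^2,\label{eq:grad}
\end{align}
where the last line uses strong convexity. Take expectations in~(\ref{eq:prox}), insert~(\ref{eq:grad}), and use $h(\bw)+r(\bw)=Q(\bw)-\min Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\bw_t$. Given the past, $\bv_{k,m}$ has mean $\nabla F_k(\bu_{k,m})+G_k(\bw_t)$, which is the gradient at $\bu_{k,m}$ of the smooth part of $P_k(\cdot;\bw_t)$. Its variance is that of $\nabla f_i(\bu_{k,m})-\nabla f_i(\bw_t)$. A variance is at most the second moment, so~(\ref{eq:lip}) gives
\begin{align}\label{eq:var}
\sigma^2\le L^2\|\bu_{k,m}-\bw_t\|^2\le2L^2\|\bu_{k,m}-\bw^*\|^2+2L^2\|\bw_t-\bw^*\|^2.
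\end{align}
Let $\rho=1-\mu\eta+2L^2\eta^2$. From $\mu\le L$ and $0<\eta<\mu/(2L^2)$ we get $\eta<1/L$ and $0<\rho<1$. Let $s_m=\frac1p\sum_{k}\EB\|\bu_{k,m}-\bw^*\|^2$, so that $s_0=\|\bw_t-\bw^*\|^2\ge\epsilon$.

Apply Lemma~\ref{lem:step} with $Q=P_k(\cdot;\bw_t)$ and $\bw=\bw^*$, insert~(\ref{eq:var}), take expectations and average over $k$. By~(\ref{eq:gap}) and Definition~\ref{def:good},
\begin{align*}
s_{m+1}\le\rho s_m+2L^2\eta^2s_0+2\eta\,l_\pi(\bw_t)\le\rho s_m+\eta(2L^2\eta+2\xi)s_0.
\end{align*}
By the convexity of $\|\cdot\|^2$ and this recursion,
\begin{align*}
\EB\|\bw_{t+1}-\bw^*\|^2\le s_M\le\Big[\rho^M+\frac{\eta(2L^2\eta+2\xi)}{1-\rho}\Big]s_0.
\end{align*}
This is the claim, because $1-\rho=\eta(\mu-2L^2\eta)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:good}}

\begin{proof}
Here $\rho=1-5/(72\kappa^2)$, so $\rho^M\le e^{-25/18}<1/4$. The second term in the brackets is $(\mu/6+\mu/4)/(5\mu/6)=1/2$.

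Let $\tau$ be the first $t$ with $\|\bw_t-\bw^*\|^2<\epsilon$, and let $X_t=\|\bw_t-\bw^*\|^2\,\mathbf 1_{\{\tau>t\}}$. Theorem~\ref{thm:main} gives $\EB X_{t+1}\le\frac34\EB X_t$. Hence $\PB(\tau>t)\le(3/4)^t\|\bw_0-\bw^*\|^2/\epsilon$, and $\EB\tau=O(\log(1/\epsilon))$ for fixed $\bw_0$. One outer iteration costs each worker $n/p+2M$ gradients.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:svrg}}

\begin{proof}
With one worker, $G_1={\bf 0}$ and $l_\pi=0$, so the partition is $(0,0)$-good. Now $\rho=1-1/(9\kappa^2)$, so $\rho^M\le e^{-13/9}<1/4$. The second term in the brackets is $(\mu/3)/(2\mu/3)=1/2$. One outer iteration costs $n+2M$ gradients.
\end{proof}

\subsection{Proof of Remark~\ref{rem:hyp}}\label{app:hyp}

\begin{proof}
For $\eta$ slightly above $\mu/(2L^2)$, the factor in Theorem~\ref{thm:main} is negative, so the restriction on $\eta$ cannot be omitted.

For~(\ref{eq:lip}), take $d=p=1$, $R=0$, $M=2$ and $f_i(w)=c_iw^2/2$, where $c_1=\cdots=c_{n-1}=2$ and $c_n=2-n$. Then $F(w)=w^2/2$ is $1$-strongly convex and $w^*=0$. Both $F$ and all $f_i$ are $2$-smooth in the sense of Definition~\ref{def:smooth}, and the partition is $(0,0)$-good. If $i$ is the index drawn in the second inner step, then $w_1=((1-\eta)^2+(c_i-1)\eta^2)w_0$. Therefore
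\begin{align*}
\EB w_1^2=\big((1-\eta)^4+(n-1)\eta^4\big)w_0^2.
\end{align*}
For $w_0\ne0$ this is unbounded in $n$, while the factor in Theorem~\ref{thm:main} does not depend on $n$.
\end{proof}

\end{document}
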